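# Inexact Proximal Gradient Methods beyond the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh, Mordukhovich, Phat, and Tran proved finite length and convergence rates for an inexact proximal gradient method applied to the sum of a $\mathcal C^2$ function and a weakly convex one. Their theorem assumes the Kurdyka–Łojasiewicz (KL) property of a surrogate objective. We obtain the same conclusions under a strictly weaker integrability condition, which needs no concave desingularizing function and allows critical values to accumulate. This condition is also necessary for the underlying length estimate. Twice differentiability is removed, the parameter range is sharp up to its boundary, and the rates count all iterations. We verify the condition for two classes in which the KL property may fail. One contains every $\mathcal C^\infty$ function whose Taylor series has a singular locus of dimension at most one, and hence every nonflat smooth function of two variables. This bound on the dimension is optimal.

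## 1 Introduction

We consider composite problems of the form
$$\text{minimize}\quad\varphi(x):=f(x)+g(x),\qquad x\in\mathbb R^n,\tag{1.1}$$
where $f$ is smooth and $g$ is proper, lower semicontinuous (l.s.c.), and $\varrho$-weakly convex. The proximal subproblems for $g$ can often be solved only approximately. The question is when the resulting iterates converge, and how fast. The closest earlier results are the following.

- Absil et al. [1] and Attouch et al. [2] derive convergence of descent methods from the Łojasiewicz and KL inequalities. Bonettini et al. [6] treat errors in the subproblem value for convex $g$ through the forward-backward envelope.

- Khanh et al. [10] introduce the *inexact proximal gradient method* (IPGM) studied here. Their main result, [10, Theorem 3.22], assumes that $f$ is $\mathcal C^2$ with an $L$-Lipschitz gradient, that the stepsize satisfies $\lambda<(L+\varrho)^{-1}$, that the errors are suitably small, and that a surrogate $\mathcal F_\lambda$ has the KL property at an accumulation point. It gives finite length and, under a KL exponent, rates for the non-null iterates.

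- Yu et al. [16] transfer KL exponents from an objective to its envelopes. The recent framework of Xu et al. [15] uses the KL property of a weakly convex objective itself and admits several kinds of errors. Like [10], it requires a concave desingularizing function.

- For continuous trajectories, concavity is known to be unnecessary [3, 5]. Bolte et al. [5] characterize the nonconcave KL inequality at an isolated critical value by integrability of the reciprocal minimal slope. They apply it to the *exact* proximal point method. Hale and Raugel [9] prove convergence for gradient-like systems with at most one degenerate direction.

The goal of this paper is to extend the main theorem of [10] to objectives without the KL property. Our *main contributions* are these.

- Theorem 3.3 proves finite length of IPGM under an *integral KL property*, with $\nabla f$ Lipschitz only near the accumulation point. The rates of [10] follow from an averaged exponent condition and hold for the whole sequence. Proposition 3.4 shows that the integral KL property is exactly what the length estimate requires.

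- Theorems 3.8 and 3.9 verify this property without analyticity, definability, or any KL assumption. The first covers piecewise smooth objectives of degeneracy index at most one. The second covers arbitrary weakly convex $g$ when at most one eigenvalue of $\nabla^2f(\bar x)$ is at most $\varrho$. To our knowledge, the first is new even for smooth gradient flows.

Section 2 collects the tools, and Section 3 contains the results and their proofs. Section 4 shows by examples that the improvements are strict and that the bounds on the index and the parameters are sharp. Section 5 lists open questions.

## 2 Basic Definitions and Preliminaries

Throughout, $g$ is proper and l.s.c., and $g+\frac\varrho2\|\cdot\|^2$ is convex for some $\varrho\ge0$. The function $f$ is $\mathcal C^1$ and satisfies, for some $L>0$, the *descent condition*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{for all }x,y.\tag{2.1}$$
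The regular and limiting subdifferentials of $\varphi$ then coincide, and $\partial\varphi=\nabla f+\partial g$. A point $x$ is *stationary* if $0\in\partial\varphi(x)$. Balls $\mathbb B(x,r)$ are closed, and $C$ denotes positive constants that may change from line to line.

For $\lambda\in(0,\varrho^{-1})$, put $\alpha:=\lambda^{-1}-\varrho$ and
$$Q_x(y):=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\lambda}\|y-x\|^2+g(y).$$
This function is $\alpha$-strongly convex. Its minimizer is $T(x)=T_\lambda(x):=\operatorname{Prox}_{\lambda g}(x-\lambda\nabla f(x))$, and its minimum $\varphi_\lambda(x)$ is the *forward-backward envelope*. The mapping $\operatorname{Prox}_{\lambda g}$ is $(1-\lambda\varrho)^{-1}$-Lipschitz, and the fixed points of $T$ are the stationary points. Since $Q_x(x)=\varphi(x)$ and $\partial Q_x(x)=\partial\varphi(x)$, strong convexity gives
$$Q_x(y)\ge\varphi_\lambda(x)+\tfrac\alpha2\|y-T(x)\|^2,\tag{2.2}$$
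$$\alpha\|x-T(x)\|\le\|v\|,\qquad 0\le\varphi(x)-\varphi_\lambda(x)\le\frac{\|v\|^2}{2\alpha}\qquad\text{for }v\in\partial\varphi(x).\tag{2.3}$$

Recall that $\varphi$ has the *KL property* at $\bar x$ if
$$\psi'(\varphi(x)-\varphi(\bar x))\operatorname{dist}(0,\partial\varphi(x))\ge1$$
for all $x$ near $\bar x$ with $0<\varphi(x)-\varphi(\bar x)<\eta$. Here $\psi$ is continuous and concave on $[0,\eta)$ with $\psi(0)=0$, and it is $\mathcal C^1$ with $\psi'>0$ on $(0,\eta)$. The following relaxation is modeled on the integrability condition of [5].

**Definition 2.1 (integral KL property).** The function $\varphi$ has the *IKL property* at $\bar x\in\operatorname{dom}\varphi$ if there are $\eta\in(0,\infty)$, a neighborhood $U$ of $\bar x$, and an integrable Borel *weight* $w:(0,\eta)\to(0,\infty]$ such that
$$w(\varphi(x)-\varphi(\bar x))\operatorname{dist}(0,\partial\varphi(x))\ge1\tag{2.4}$$
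for every nonstationary $x\in U$ with $0<\varphi(x)-\varphi(\bar x)<\eta$. We then write
$$W(t):=\int_0^tw,\qquad J(t):=\int_t^\eta w^2,\qquad\omega(u):=\inf\{t\in(0,\eta]\mid J(t)\le u\}.$$

The KL property gives the weight $w=\psi'$, which is finite, continuous, and nonincreasing. None of these three features is required in Definition 2.1. The hypothesis of [10] is also a special case.

**Proposition 2.2.** *Let $f$ be $\mathcal C^2$, let $\bar x$ be stationary, and let $\mathcal F_\lambda(x,\varepsilon):=\varphi_\lambda(x)+\kappa\varepsilon^2$ with $\kappa>0$. If $\mathcal F_\lambda$ has the KL property at $(\bar x,0)$ with the function $\psi$, then $\varphi$ has the KL property at $\bar x$ with a multiple of $\psi$.*

**Proof.** Take $x$ near $\bar x$ with $\varphi(x)-\varphi(\bar x)$ positive and small, and let $v\in\partial\varphi(x)$. Define $\varepsilon\ge0$ by $\kappa\varepsilon^2=\varphi(x)-\varphi_\lambda(x)$. This number is small, because $\varphi_\lambda$ is continuous and $\varphi_\lambda(\bar x)=\varphi(\bar x)$. We have $\mathcal F_\lambda(x,\varepsilon)=\varphi(x)$ and
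$$\nabla\mathcal F_\lambda(x,\varepsilon)=\big((\lambda^{-1}I-\nabla^2f(x))(x-T(x)),\,2\kappa\varepsilon\big).$$
By (2.3), this gradient has norm at most $C\|v\|$. The KL inequality for $\mathcal F_\lambda$ at $(x,\varepsilon)$ completes the proof. ∎

We use the following two classical results.

**Lemma 2.3 (subgradient curves; [7, Chapter III], [5]).** *Let $\phi$ be proper, l.s.c., and weakly convex, and let $x\in\operatorname{dom}\phi$. There is a curve $y:[0,\infty)\to\operatorname{dom}\phi$ with $y(0)=x$ such that $y$ and $\phi\circ y$ are absolutely continuous on compact intervals and, almost everywhere,*
$$-\dot y\in\partial\phi(y),\qquad(\phi\circ y)'=-\|\dot y\|^2.$$

**Lemma 2.4 (Malgrange preparation theorem; [12, Chapter V]).** *Let $\Psi:(\mathbb R^n,0)\to(\mathbb R^p,0)$ be a $\mathcal C^\infty$ germ whose Taylor series generate an ideal of finite codimension in $\mathbb R[[x_1,\dots,x_n]]$. Then the $\mathcal C^\infty$ germs at $0\in\mathbb R^n$ form a finitely generated module over the ring of germs $A\circ\Psi$ with $A\in\mathcal C^\infty$. Hence, by the Cayley–Hamilton theorem, every smooth germ $y$ satisfies an identity*
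$$y^m+\sum_{l<m}(A_l\circ\Psi)\,y^l=0$$
*with smooth germs $A_l$.*

We also use Sard's theorem and the Łojasiewicz inequality [11]: for a polynomial $P$ and a point $p$, there is $q\in[1/2,1)$ with $|P-P(p)|^q\le C\|\nabla P\|$ near $p$. Finally, we use the *area formula*
$$\int_\Gamma\chi\,|H'|=\int_{\mathbb R}\ \sum_{z\in\Gamma,\ H(z)=t}\chi(z)\,dt.\tag{2.5}$$
Here $\Gamma$ is an interval or a smooth one-dimensional manifold with arclength, $H$ is locally absolutely continuous, and $\chi\ge0$ is Borel.

## 3 Inexact Proximal Gradient Method without the KL Property

This section has three subsections. The first compares one inexact step with a subgradient curve, the second proves the convergence theorem, and the third verifies its hypothesis for two classes of functions.

### 3.1 Inexact Steps and Subgradient Curves

The following is Algorithm 3 of [10] without its additional error bounds $\rho_k$. Every sequence generated by that algorithm, for any choice of $\rho_k$, is also generated by this one.

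**Algorithm 1 (IPGM).**

**Step 0** (initialization). Choose $\lambda\in(0,\varrho^{-1})$, $x^1\in\mathbb R^n$, $\varepsilon_1,r_1>0$, and $\mu,\theta\in(0,1)$. Set $i:=1$.

**Step 1** (inexact proximal point). Find $p^i$ with
$$Q_{x^i}(p^i)\le\varphi_\lambda(x^i)+\tfrac12\lambda(1-\lambda\varrho)\varepsilon_i^2.$$

**Step 2** (update). If $\|x^i-p^i\|\le\lambda(r_i+\varepsilon_i)$, call the iteration *null* and set $(x^{i+1},r_{i+1},\varepsilon_{i+1}):=(x^i,\mu r_i,\theta\varepsilon_i)$. Otherwise set $(x^{i+1},r_{i+1},\varepsilon_{i+1}):=(p^i,r_i,\varepsilon_i)$. Increase $i$ and return to Step 1.

Our assumption on the parameters is
$$\theta\le\mu,\qquad\lambda(L-\varrho)\varepsilon_1<\big(2-\lambda(L+\varrho)\big)r_1.\tag{3.1}$$
With $\sigma:=\varepsilon_1/(r_1+\varepsilon_1)\in(0,1)$, the second inequality is equivalent to
$$a:=\tfrac12\big(\lambda^{-1}-L+\alpha(1-2\sigma)\big)>0.$$

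The tolerance in Step 1 equals $\frac\alpha2(\lambda\varepsilon_i)^2$, so (2.2) gives $\|p^i-T(x^i)\|\le\lambda\varepsilon_i$. Therefore
$$\|x^i-T(x^i)\|\le\lambda(r_i+2\varepsilon_i)\quad\text{at every null iteration.}\tag{3.2}$$
If only finitely many iterations are non-null, the sequence is eventually constant, and its limit is stationary by (3.2). We thus assume in the proofs that there are infinitely many non-null iterations $j_1<j_2<\cdots$. Put
$$z^k:=x^{j_k},\qquad s_k:=\|z^{k+1}-z^k\|>0.$$
Then $z^{k+1}=p^{j_k}$, and $\{z^k\}$ and $\{x^i\}$ have the same accumulation points.

**Proposition 3.1.** *Under (3.1), for every $k$ we have*
$$Q_{z^k}(z^{k+1})\le\varphi_\lambda(z^k)+\tfrac\alpha2\sigma^2s_k^2,\qquad\|z^{k+1}-T(z^k)\|\le\sigma s_k,\qquad\|z^k-T(z^k)\|\ge(1-\sigma)s_k,\tag{3.3}$$
$$\varphi(z^{k+1})+as_k^2\le\varphi_\lambda(z^k)+\tfrac\alpha2(1-\sigma)^2s_k^2\le\varphi(z^k).\tag{3.4}$$
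*If $\bar x$ is an accumulation point, then it is stationary, $s_k\to0$, and $t_k:=\varphi(z^k)-\varphi(\bar x)$ decreases strictly to $0$.*

**Proof.** Since $\theta\le\mu$, we have $\varepsilon_i\le\sigma(r_i+\varepsilon_i)$ for all $i$. Hence $\lambda\varepsilon_{j_k}\le\sigma s_k$, which gives (3.3). By (2.1),
$$Q_{z^k}(z^{k+1})\ge\varphi(z^{k+1})+\tfrac12(\lambda^{-1}-L)s_k^2.$$
Together with (3.3), this is the first inequality in (3.4). The second follows from (2.2) with $y=x=z^k$.

The values $\varphi(z^k)$ are finite for $k\ge2$ and strictly decreasing. By lower semicontinuity, their limit is at least $\varphi(\bar x)$. Thus $s_k\to0$, and $T(\bar x)=\bar x$ by (3.3) and continuity of $T$. Finally, (3.4) gives $\varphi(z^{k+1})\le Q_{z^k}(\bar x)+\frac\alpha2s_k^2$. The right side tends to $\varphi(\bar x)$ along a subsequence on which $z^k\to\bar x$. ∎

The usual KL argument applies the KL inequality at one level and uses concavity to cover the interval $[t_{k+1},t_k]$. We instead apply (2.4) along a short subgradient curve whose values lie in that interval.

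Suppose that $\varphi$ has the IKL property at $\bar x$, and that $\nabla f$ is $\ell$-Lipschitz on $B:=\mathbb B(\bar x,\nu)\subset U$. Then $T$ is Lipschitz on $B$ with constant $\Lambda:=(1+\lambda\ell)/(1-\lambda\varrho)$. With $b:=(\lambda^{-1}+\ell)/2$, we also have
$$\varphi(y)-b\|y-x\|^2\le Q_x(y)\le\varphi(y)+b\|y-x\|^2\quad\text{for }x,y\in B.\tag{3.5}$$
Fix $c>0$ such that
$$(1+\Lambda)c\le\tfrac12(1-\sigma),\qquad\alpha c+bc^2\le\tfrac a2.\tag{3.6}$$

**Proposition 3.2.** *In this setting, if $\|z^k-\bar x\|\le\nu/2$, $s_k<\nu/2$, and $t_k<\eta$, then*
$$\int_{t_{k+1}}^{t_k}w\ge cs_k,\qquad\int_{t_{k+1}}^{t_k}w^2\ge\frac{c^2s_k^2}{t_k-t_{k+1}}.\tag{3.7}$$

**Proof.** The ball $B_k:=\mathbb B(z^k,cs_k)$ lies in the interior of $B$. For $y\in B_k$, relations (3.5), (2.2), (3.3), (3.4), and (3.6) give
$$\begin{aligned}\varphi(y)&\ge\varphi_\lambda(z^k)+\tfrac\alpha2(1-\sigma-c)^2s_k^2-bc^2s_k^2\\&\ge\varphi(z^{k+1})+(a-\alpha c-bc^2)s_k^2>\varphi(z^{k+1}).\end{aligned}\tag{3.8}$$
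By (2.3) and the Lipschitz continuity of $T$, we also have
$$\operatorname{dist}(0,\partial\varphi(y))\ge\alpha\|y-T(y)\|\ge\alpha\big(1-\sigma-(1+\Lambda)c\big)s_k\ge\tfrac\alpha2(1-\sigma)s_k>0.\tag{3.9}$$

The sum of $\varphi$ and the indicator of $B$ is weakly convex. Let $y(\cdot)$ be its subgradient curve from $z^k$, and put $h:=\varphi\circ y-\varphi(\bar x)$. While the curve stays in $B_k$, the function $h$ is bounded below by (3.8), and $-h'$ is bounded away from zero by (3.9). The curve therefore reaches the boundary of $B_k$ at a first time $\tau<\infty$.

On $[0,\tau]$ the function $h$ is strictly decreasing, with values in $(t_{k+1},t_k]$. The points of the curve are nonstationary, so (2.4) gives $w(h)\|\dot y\|\ge1$ almost everywhere. By (2.5),
$$\int_{t_{k+1}}^{t_k}w\ge\int_0^\tau w(h)\|\dot y\|^2\ge\int_0^\tau\|\dot y\|\ge cs_k,\qquad\int_{t_{k+1}}^{t_k}w^2\ge\int_0^\tau w(h)^2\|\dot y\|^2\ge\tau.$$
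The Cauchy–Schwarz inequality gives $c^2s_k^2\le\tau\int_0^\tau\|\dot y\|^2\le\tau(t_k-t_{k+1})$, which completes the proof. ∎

### 3.2 Global Convergence and Convergence Rates

We can now prove the main result.

**Theorem 3.3.** *Let $\{x^i\}$ be generated by Algorithm 1 under (3.1), and let $\bar x$ be an accumulation point. Suppose that $\nabla f$ is Lipschitz near $\bar x$ and that $\varphi$ has the IKL property at $\bar x$. Then the following assertions hold.*

**(i)** *The point $\bar x$ is stationary, $x^i\to\bar x$, and $\sum_i\|x^{i+1}-x^i\|<\infty$. For all large $i$ and all $j>i$,*
$$\sum_{l=i}^{j-1}\|x^{l+1}-x^l\|\le c^{-1}\big[W(\varphi(x^i)-\varphi(\bar x))-W(\varphi(x^j)-\varphi(\bar x))\big].\tag{3.10}$$

**(ii)** *There are $C,\gamma>0$ such that, for all large $i$,*
$$\|x^i-\bar x\|\le C\,W(\omega(\gamma i))+Ce^{-\gamma i}.$$

**(iii)** *Suppose in addition that, for some $M>0$ and $q\in(0,1)$,*
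$$\int_{t/2}^tw^2\le Mt^{1-2q}\quad\text{for all }t\in(0,\eta].\tag{3.11}$$
*If $q\le1/2$, then $x^i\to\bar x$ R-linearly. If $q>1/2$, then $\|x^i-\bar x\|=O\big(i^{-\frac{1-q}{2q-1}}\big)$.*

**Proof.** (i) By Proposition 3.1, we can choose $k_0$ such that $t_k<\eta$ and $s_k<\nu/2$ for $k\ge k_0$, and
$$\|z^{k_0}-\bar x\|+c^{-1}W(t_{k_0})<\nu/2.$$
If $z^{k_0},\dots,z^k\in\mathbb B(\bar x,\nu/2)$, then (3.7) gives $s_{k_0}+\dots+s_k\le c^{-1}W(t_{k_0})$, so $z^{k+1}$ is in the same ball. By induction, (3.7) holds for all $k\ge k_0$. Summation gives (3.10) and finite length, and hence convergence to $\bar x$.

(ii) We first show that there is $K\ge1$ with
$$s_k\le Ks_{k-1},\qquad t_k-t_{k+1}\le Ks_{k-1}^2\qquad\text{for }k>k_0.\tag{3.12}$$
The first bound follows from
$$(1-\sigma)s_k\le\|z^k-T(z^{k-1})\|+\|T(z^{k-1})-T(z^k)\|\le(\sigma+\Lambda)s_{k-1}.$$
The second then follows from (3.3) and (3.5), which give
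$$\varphi(z^k)\le Q_{z^{k-1}}(z^{k+1})+\big(b+\tfrac\alpha2\big)s_{k-1}^2\le\varphi(z^{k+1})+b(s_{k-1}+s_k)^2+\big(b+\tfrac\alpha2\big)s_{k-1}^2.$$

Call $k>k_0$ *slow* if $s_k\ge s_{k-1}/2$, and let $A_k$ count the slow indices up to $k$. For a slow index, (3.7) and (3.12) give $\int_{t_{k+1}}^{t_k}w^2\ge c^2/(4K)$. The step length is multiplied by at most $K$ at a slow index and by at most $1/2$ at any other. Hence
$$A_k\le1+4Kc^{-2}J(t_k),\qquad s_k\le C(2K)^{A_k}2^{-k}.\tag{3.13}$$

Next we account for the $N_k:=j_k-k$ null iterations preceding $j_k$. Let $k'\ge k_0$ be the least index with $N_{k'}=N_k$. If $k'>k_0$, then iteration $j_{k'}-1$ is null, takes place at $z^{k'}$, and has radii at most $C\mu^{N_k}$. Thus (3.2) and (3.3) give $s_{k'}\le C\mu^{N_k}$. The same bound holds for $k'=k_0$ after enlarging $C$. It follows that $s_k\le CK^{A_k}\mu^{N_k}$.

Multiply this estimate by the second one in (3.13), take square roots, and use the bound on $A_k$. With $\beta:=\max\{\mu,1/2\}$ and $\kappa:=4Kc^{-2}\log(2K)$, we get
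$$s_k\le Ce^{\kappa J(t_k)}\beta^{j_k/2}.$$
Define $\gamma>0$ by $e^{\kappa\gamma}\beta^{1/2}=e^{-\gamma}$. If $t_k>\omega(\gamma j_k)$, then $J(t_k)\le\gamma j_k$, and so $s_k\le Ce^{-\gamma j_k}$.

For $i\ge j_{k_0}$ we have $\|x^i-\bar x\|\le\sum_{k:\,j_k\ge i}s_k$. Split this sum at its first index $k$ with $t_k\le\omega(\gamma j_k)$, if there is one. The earlier terms, or all terms if there is none, add up to at most $Ce^{-\gamma i}$. By (3.7) and the monotonicity of $\omega$, the remaining terms add up to at most $c^{-1}W(t_k)\le c^{-1}W(\omega(\gamma i))$.

(iii) The Cauchy–Schwarz inequality on the intervals $[2^{-j-1}t,2^{-j}t]$ gives $W(t)\le Ct^{1-q}$. Now sum (3.11) over dyadic intervals.

- For $q\le1/2$ we get $J(t)\le C(1+\log(\eta/t))$, so $\omega(u)\le\eta e^{1-u/C}$ for large $u$.
- For $q>1/2$ we get $J(t)\le Ct^{1-2q}$, so $\omega(u)\le Cu^{-1/(2q-1)}$ for large $u$.

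Substituting these bounds into (ii) proves both rates. ∎

The next result shows that no weaker hypothesis yields an estimate of type (3.10) for all small stepsizes, even for exact steps. It is a discrete counterpart of the length characterizations in [5].

**Proposition 3.4.** *Let $\nabla f$ be Lipschitz near $\bar x\in\operatorname{dom}\varphi$. Then $\varphi$ has the IKL property at $\bar x$ if and only if there are $\eta>0$ and a bounded nondecreasing function $V$ on $(0,\eta)$ with the following property. For each $x\in\operatorname{dom}\partial\varphi$ near $\bar x$ with $t:=\varphi(x)-\varphi(\bar x)\in(0,\eta)$,*
$$\|T_\lambda(x)-x\|\le V(t)-V\big(\varphi(T_\lambda(x))-\varphi(\bar x)\big)\quad\text{for all sufficiently small }\lambda>0.$$

**Proof.** The inequality is trivial at stationary points. Let $x$ be nonstationary, take $v\in\partial\varphi(x)$, and put $s:=\|T_\lambda(x)-x\|$ and $t^+:=\varphi(T_\lambda(x))-\varphi(\bar x)$. The exact step satisfies (3.3) and (3.4) with $\sigma=0$. By these relations, (2.3), and the local weak convexity of $\varphi$, for small $\lambda$ we have
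$$0<s\le\|v\|/\alpha,\qquad0<t-t^+\le\|v\|s+\tfrac12(\ell+\varrho)s^2.$$
In particular, $s\to0$ and $t^+\to t$ as $\lambda\downarrow0$.

Assume the IKL property. With $\sigma=0$, we have $(\lambda\alpha,\lambda a,\lambda b,\Lambda)\to(1,1,\frac12,1)$, so $c=1/8$ satisfies (3.6) for small $\lambda$. The proof of Proposition 3.2, applied to this single step, gives the inequality with $V=8W$.

Conversely, given $V$, we have
$$\frac{V(t)-V(t^+)}{t-t^+}\ge\frac1{\|v\|+(\ell+\varrho)s/2}.$$
Hence the upper left Dini derivative satisfies $D^-V(t)\ge1/\|v\|$. Since $V$ is bounded and monotone, $w:=1+D^-V$ is integrable, and it satisfies (2.4). ∎

**Remark 3.5 (comparison with [10]).** Theorem 3.22 of [10] assumes $\lambda(L+\varrho)<1$, $\varepsilon_1\le r_1$, and $\theta\le\mu$, which imply (3.1). By Propositions 3.1 and 2.2, its KL hypothesis implies the IKL property, and the choice $\psi(t)=Mt^{1-q}$ implies (3.11). Since $j_k\ge k$, our rates for $\{x^i\}$ imply its rates for $\{z^k\}$. Theorem 3.3 therefore contains that result.

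Moreover, (3.1) admits every $\lambda<\min\{\varrho^{-1},2/(L+\varrho)\}$ when $\varepsilon_1/r_1$ is small. For the parameters used in the experiments of [10], the tolerance increases from $\lambda\varepsilon_i^2/512$ to $\lambda\varepsilon_i^2/2$.

### 3.3 Classes of Functions with the Integral KL Property

The first class is described by Taylor series alone.

**Definition 3.6 (degeneracy index).** Let $F$ be $\mathcal C^\infty$ near $0\in\mathbb R^n$. Let $\mathcal J$ be the ideal of $\mathcal R:=\mathbb R[[x_1,\dots,x_n]]$ generated by the Taylor series of $\partial_1F,\dots,\partial_nF$. The *degeneracy index* $d(F)$ is the Krull dimension of $\mathcal R/\mathcal J$, with $d(F):=-1$ if $\nabla F(0)\ne0$.

The index does not depend on coordinates, and it is at most $\dim\ker\nabla^2F(0)$. For $n=2$, we have $d(F)\le1$ exactly when $F$ is *nonflat*, meaning that its Taylor series is nonconstant. If $d(F)=0$, then $F$ is a polynomial in suitable coordinates by Tougeron's theorem [14], so it has the KL property. For $d(F)=1$ the KL property can fail (Example 4.1).

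The next proof uses an idea of D'Acunto and Kurdyka [8], who bound polynomial gradient trajectories by the length of a curve of minimal slope. Here we choose the metric generically, so that this curve has finite length for a function that is only smooth.

**Lemma 3.7.** *If $d(F)\le1$, then there are a neighborhood $U$ of $0$ and a locally integrable Borel function $w:\mathbb R\to(0,\infty]$ such that $\|\nabla F(x)\|\ge1/w(F(x))$ on $U$, where $1/\infty:=0$.*

**Proof.** We may assume $\nabla F(0)=0$. For $\xi=(\xi_{jl})\in\mathbb R^N$ with $N:=n(n+1)$, put
$$E_\xi(x):=\sum_{j=1}^n\Big(\xi_{j0}+\sum_{l=1}^n\xi_{jl}x_l\Big)(\partial_jF(x))^2.$$
Let $D_\xi$ be the vector of $2\times2$ minors of the matrix $(\nabla E_\xi,\nabla F)$, and let
$$\Gamma_\xi:=\{x\mid\nabla F(x)\ne0,\ D_\xi(x)=0\}.$$

*Step 1: $\Gamma_\xi$ is a curve for almost every $\xi$.* Fix $x$ and $j$ with $\partial_jF(x)\ne0$. Given a vector $u$, take $\xi_{jl}=u_l$ for $l\ge1$, take $\xi_{j0}=-\sum_lu_lx_l$, and set the other entries to zero. Then $\nabla E_\xi(x)=(\partial_jF(x))^2u$. Thus the linear map $\xi\mapsto\nabla E_\xi(x)$ is onto, and $\xi\mapsto D_\xi(x)$ has rank $n-1$.

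It follows that $\{(x,\xi)\mid x\in\Gamma_\xi\}$ is a smooth manifold of dimension $N+1$. Apply Sard's theorem to its projection onto $\xi$. For $\xi$ outside a Borel null set $\Sigma$, the set $\Gamma_\xi$ is a one-dimensional manifold, possibly empty.

*Step 2: choice of $\xi$.* Let $\mathcal I_\xi\subset\mathcal J$ be the ideal generated by the Taylor series of $D_\xi$. We find $\xi\in(2,3)^N\setminus\Sigma$ with $\dim\mathcal R/\mathcal I_\xi\le1$.

Replace the entries of $\xi$ by indeterminates $X_1,\dots,X_N$, and let $\mathcal I^0\subset\mathcal R[X]$ be the resulting ideal of minors. We choose $\xi_1,\dots,\xi_N$ successively so that $\mathcal I^k:=\mathcal I^0+(X_1-\xi_1,\dots,X_k-\xi_k)$ satisfies
$$\operatorname{ht}\mathfrak P\ge n-1+k\quad\text{for every prime }\mathfrak P\supset\mathcal I^k\text{ with }\mathfrak P\not\supset\mathcal J.\tag{3.14}$$

For $k=0$, let $\mathbb K$ be the fraction field of $\mathcal R/(\mathfrak P\cap\mathcal R)$. Some $\partial_jF$ is nonzero in $\mathbb K$, and the rank computation of Step 1 is valid over $\mathbb K$. The prime of $\mathbb K[X]$ corresponding to $\mathfrak P$ thus contains $n-1$ independent linear forms. This gives $\operatorname{ht}\mathfrak P\ge n-1$.

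Suppose (3.14) holds for $k$. Each of the finitely many minimal primes of $\mathcal I^k$ contains $X_{k+1}-u$ for at most one real $u$. Choose $\xi_{k+1}\in(2,3)$ different from these values. Then every prime containing $\mathcal I^{k+1}$ strictly contains a minimal prime of $\mathcal I^k$, which proves (3.14) for $k+1$. By Fubini's theorem, we can also keep the successive sections of $\Sigma$ null and finish with $\xi\notin\Sigma$.

Now let $\mathfrak p\supset\mathcal I_\xi$ be a prime of $\mathcal R$. If $\mathfrak p\supset\mathcal J$, then $\dim\mathcal R/\mathfrak p\le1$ by hypothesis. Otherwise, apply (3.14) with $k=N$ to the preimage $\mathfrak P$ of $\mathfrak p$ under $X\mapsto\xi$. Since $\operatorname{ht}\mathfrak P\le\operatorname{ht}\mathfrak p+N$ by [13, Theorem 15.1], we get $\operatorname{ht}\mathfrak p\ge n-1$. Again $\dim\mathcal R/\mathfrak p\le1$, as required.

*Step 3: $\Gamma_\xi$ has finite length near $0$.* Each nonmaximal minimal prime of $\mathcal I_\xi$ meets the space of linear forms in a proper subspace. Choose a basis $y_1,\dots,y_n$ of linear forms outside these finitely many subspaces. The only prime containing $\mathcal I_\xi+(y_i)$ is then the maximal ideal, so $\mathcal I_\xi+(y_i)$ has finite codimension.

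Lemma 2.4 with $\Psi=(D_\xi,y_i)$ gives identities
$$y_j^m+\sum_{l<m}A_{ijl}(D_\xi,y_i)\,y_j^l=0\qquad(1\le i,j\le n),$$
where we may take a common degree $m$. Define the monic polynomials $P_{ij}(u;Y):=Y^m+\sum_{l<m}A_{ijl}(0,u)Y^l$. On a sufficiently small box $U:=\{x\mid\max_i|y_i(x)|\le\delta\}$, we obtain
$$|P_{ij}(y_i;y_j)|\le C\|D_\xi\|\le C\|\nabla F\|,\qquad\|\nabla F\|^2\le E_\xi\le4\|\nabla F\|^2.\tag{3.15}$$
Hence $\Gamma:=\Gamma_\xi\cap\operatorname{int}U$ meets each hyperplane $y_i=u$ in at most $m^n$ points. By (2.5), $\int_\Gamma|y_i'|\le2\delta m^n$ for each $i$. Thus $\Gamma$ has finite length.

*Step 4: the boundary of $U$.* On a face $y_i=\pm\delta$, estimate (3.15) places each $y_j$ within $C\|\nabla F\|^{1/m}$ of the real part of a root of $P_{ij}(\pm\delta;\cdot)$. So there is a finite set $S$ with
$$\operatorname{dist}(x,S)^m\le C\|\nabla F(x)\|\quad\text{for }x\in\operatorname{bd}U.$$
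Projecting $S$ onto $U$, we may assume $S\subset U$.

For $x\in\operatorname{bd}U$, let $p\in S$ be a nearest point, and let $F_p$ be the Taylor polynomial of $F$ at $p$ of degree $2m$. Then
$$|F(x)-F_p(x)|+\|\nabla F(x)-\nabla F_p(x)\|\le C\|x-p\|^{2m}\le C\|\nabla F(x)\|^2.$$
When $\|\nabla F(x)\|$ is small, $x$ is close to $p$. The Łojasiewicz inequality for the finitely many $F_p$ then gives $|F(x)-F(p)|^q\le C\|\nabla F(x)\|$ with a common $q\in[1/2,1)$. At the remaining points this holds after enlarging $C$. Thus there is $C_0>0$ with
$$\operatorname{dist}(F(x),F(S))^q\le C_0\|\nabla F(x)\|\quad\text{for }x\in\operatorname{bd}U.\tag{3.16}$$

*Step 5: the weight.* Put $w:=\infty$ on the critical values of $F$ in $U$, which form a null set by Sard's theorem. Elsewhere put
$$w(t):=2C_0\operatorname{dist}(t,F(S))^{-q}+2\sum_{z\in\Gamma,\ F(z)=t}\|\nabla F(z)\|^{-1}.$$
The first term is locally integrable. By (2.5), the integral of the second is at most twice the length of $\Gamma$.

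Let $x\in U$ be such that $t=F(x)$ is not a critical value, and let $z$ minimize $E_\xi$ on $U\cap F^{-1}(t)$. By (3.15), $\|\nabla F(z)\|\le2\|\nabla F(x)\|$. Either $z\in\operatorname{bd}U$ and (3.16) applies, or $z\in\Gamma$ by the Lagrange multiplier rule. In both cases
$$\|\nabla F(x)\|^{-1}\le2\|\nabla F(z)\|^{-1}\le w(t).\qquad∎$$

We say that $\varphi$ is *piecewise smooth* at $\bar x$ if, near $\bar x$, its domain is covered by finitely many sets $S_i$ of the following kind. Each $S_i$ is relatively open in an embedded $\mathcal C^\infty$ manifold $M_i\ni\bar x$, and $\varphi=F_i$ on $S_i$ for some $F_i\in\mathcal C^\infty(M_i)$.

This holds when $f\in\mathcal C^\infty$ and $\operatorname{dom}g$ is a finite union of polyhedra on each of which $g$ is polynomial. One takes as $S_i$ the relative interiors of the faces containing $\bar x$. Examples include $\|Bx\|_1$, the SCAD and MCP penalties, and polyhedral constraints.

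**Theorem 3.8.** *Let $\varphi$ be piecewise smooth at $\bar x$, and let every $F_i$ have degeneracy index at most one there. Then $\varphi$ has the IKL property at $\bar x$.*

**Proof.** Let $x\in S_i$ and $v\in\partial\varphi(x)$. Since $v$ is a regular subgradient, testing it along curves in $M_i$ shows that its tangential component is the gradient of $F_i$ at $x$. In a fixed chart around $\bar x$ we therefore have $\|\nabla F_i(x)\|\le C\|v\|$. Pieces of dimension zero reduce locally to $\{\bar x\}$ and can be ignored. If $w_i$ are the functions from Lemma 3.7 for the other pieces, then $w(t):=1+C\sum_iw_i(\varphi(\bar x)+t)$ satisfies (2.4). ∎

The second class requires no structure of $g$ beyond weak convexity.

**Theorem 3.9.** *Suppose that $\varphi+\frac12\langle e,\cdot\rangle^2$ is strongly convex on a ball $B$ around $\bar x\in\operatorname{dom}\varphi$ for some $e\in\mathbb R^n$. Then $\varphi$ has the IKL property at $\bar x$. This applies whenever $f$ is $\mathcal C^2$ near $\bar x$ and at most one eigenvalue of $\nabla^2f(\bar x)$, counted with multiplicity, is at most $\varrho$.*

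**Proof.** For the last assertion, take as $e$ a sufficiently long eigenvector for the smallest eigenvalue.

To prove the first, let $G_u(y):=\varphi(y)+\frac12(\langle e,y\rangle-u)^2$ on $B$. These functions are strongly convex with a common modulus $\kappa$, so the minimizer $y(u)$ is Lipschitz in $u$. The minimum $h(u)$ has the derivative $h'(u)=u-\langle e,y(u)\rangle$, which is Lipschitz with some constant $M$. Put
$$I:=\{\langle e,y\rangle\mid y\in B\},\qquad Z_0:=\{h(u)\mid u\in I,\ h'(u)=0\},\qquad Z:=Z_0\cup h(\operatorname{bd}I).$$

Take $x\in\operatorname{int}B$ and $0\ne v\in\partial\varphi(x)$. Set $u:=\langle e,x\rangle$ and $t:=\varphi(x)$. Then $v\in\partial G_u(x)$ and $G_u(x)=t$, so
$$0\le t-h(u)\le\frac{\|v\|^2}{2\kappa},\qquad|h'(u)|\le\frac{\|e\|\|v\|}\kappa.$$
If $[h(u),t]$ meets $Z$, then $\operatorname{dist}(t,Z)\le C\|v\|^2$. Otherwise, move from $u$ in the direction in which $h$ increases. We reach a point $u'\in I$ with $h(u')=t$ without meeting a zero of $h'$, and
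$$h'(u')^2\le h'(u)^2+2M(t-h(u))\le C\|v\|^2.$$
In both cases,
$$\frac1{\|v\|}\le C\operatorname{dist}(t,Z)^{-1/2}+C\sum_{u'\in I,\ h(u')=t,\ h'(u')\ne0}\frac1{|h'(u')|}.$$
By (2.5), the sum has integral at most $|I|$.

It remains to show that $\operatorname{dist}(\cdot,Z_0)^{-1/2}$ is locally integrable. This is a version of the gap estimate of Bates and Norton [4]. For zeros $u_1<\dots<u_m$ of $h'$ in $I$,
$$\sum_j|h(u_{j+1})-h(u_j)|^{1/2}\le\sqrt M\,|I|.$$
Sorting the values $h(u_j)$ does not increase this sum, because the sorted path is a minimum spanning tree for every edge cost that increases with distance. Thus, for every finite $Z'\subset Z_0$, the square roots of its gaps add up to at most $\sqrt M|I|$.

A gap of length $\delta$ contributes $2\sqrt{2\delta}$ to $\int\operatorname{dist}(t,Z')^{-1/2}dt$. These integrals over a fixed bounded interval are therefore bounded uniformly in $Z'$. Let $Z'$ increase to a dense subset of $Z_0$ and apply monotone convergence. ∎

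Combining these results with Theorem 3.3 gives convergence with no KL assumption.

**Corollary 3.10.** *Let (3.1) hold, and let $\bar x$ be an accumulation point of IPGM near which $\nabla f$ is Lipschitz. Under the hypothesis of Theorem 3.8 or Theorem 3.9, the iterates have finite length and converge to the stationary point $\bar x$. In particular, this holds if $n=2$ and $\varphi$ is $\mathcal C^\infty$ near $\bar x$ and nonflat at $\bar x$.*

## 4 Examples

The first two examples separate our results from those based on the KL property. The last two establish sharpness. With the exact choice $p^i=T(x^i)$, the algorithm leaves each nonstationary point after finitely many null iterations, so $z^{k+1}=T(z^k)$.

**Example 4.1 (failure of the KL property).** Let $g=0$, and let $f$ be smooth and compactly supported with
$$f(x,y)=e^{-1/x^2}\sin^2(1/x)+y^4$$
near the origin. The local maximizers of the first term give stationary points tending to the origin with positive values. Hence $\varphi$ does not have the KL property there, and by Proposition 2.2 neither does $\mathcal F_\lambda$.

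The Hessian at the origin vanishes, but $d(f)=1$. Corollary 3.10 applies to every sequence accumulating at the origin, and it still applies after any smooth flat perturbation of $f$. Such sequences exist: take exact steps from $(0,y)$ with $y\ne0$ small.

**Example 4.2 (rates faster than the KL exponent predicts).** Fix $p>1/2$, put $Z:=\{2^{-j}\mid j\ge0\}$, and define on $(0,1]$
$$m(t):=\big(\operatorname{dist}(t,Z)+t^{2p}\big)^{1/2},\qquad w:=1/m.$$
Integration over dyadic intervals gives $W(t)\le C\sqrt t$ and $J(t)\le C(1+\log(1/t))^2$.

Let $f=0$. Let $g(x):=W^{-1}(|x|)$ for $|x|\le W(1)$, and $g(x):=\infty$ otherwise. Inside the domain, $|g'|=m(g)$, and $g''=\frac12(m^2)'(g)$ is bounded almost everywhere. So $g$ is weakly convex and has the IKL weight $w$ at $0$. For sequences accumulating at $0$, Theorem 3.3(ii) gives
$$|x^i|=O\big(e^{-\gamma'\sqrt i}\big)\quad\text{for some }\gamma'>0.$$

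On the other hand, $m(2^{-j})=2^{-jp}$. For $p<1$ the best KL exponent is therefore $p$, which yields only $O(i^{-(1-p)/(2p-1)})$. For $p\ge1$, no nonincreasing majorant of $w$ is integrable, and the KL property fails.

**Example 4.3 (divergence at index two).** This is a constant-stepsize variant of the classical smooth counterexamples; compare [1]. Fix $\lambda,L>0$. For $u\ge1$, put
$$\zeta(u):=(1/u,\sin u),\qquad V(u):=\frac{\zeta(u)-\zeta(u+e^{-u})}\lambda,\qquad A(u):=-\int_u^\infty\langle V,\zeta'\rangle.$$
Define
$$F(x,y):=A(1/x)+V_2(1/x)\big(y-\sin(1/x)\big)\quad\text{for }0<x<1,$$
and $F:=0$ for $x\le0$. The functions $A$ and $V$ and all their derivatives are $O(e^{-u})$. Hence $F$ is $\mathcal C^\infty$ and flat along $x=0$. The identities $\partial_yF(\zeta)=V_2$ and $(F\circ\zeta)'=\langle V,\zeta'\rangle$ give $\nabla F(\zeta)=V$.

Take $g=0$ and $f(x,y):=\chi(x/\delta)\chi(y)F(x,y)$, where $\chi$ is a smooth compactly supported function equal to $1$ on $[-2,2]$. By flatness, $\|\nabla^2f\|\le L$ for small $\delta$.

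Exact steps from $\zeta(u_1)$ with $u_1>1/\delta$ give $z^k=\zeta(u_k)$, where $u_{k+1}=u_k+e^{-u_k}$. Since $u_k\to\infty$ with increments tending to zero, the iterates accumulate at every point of $\{0\}\times[-1,1]$. The index equals two at these points. Adding $\frac L2\sum_{j\ge3}x_j^2$ gives the same behavior with index two in every dimension $n\ge2$.

**Example 4.4 (sharpness of the parameter range).** Put $\kappa:=2-\lambda(L+\varrho)$, and suppose that $\lambda(L-\varrho)\varepsilon_1>\kappa r_1$. This forces $L>\varrho$, and it is equivalent to $\kappa(r_1+\varepsilon_1)<2(1-\lambda\varrho)\varepsilon_1$. We can therefore choose $R$ with
$$2R>\lambda(r_1+\varepsilon_1),\qquad\kappa R\le\lambda(1-\lambda\varrho)\varepsilon_1.$$
Let $f(x):=Lx^2/2$. Let $g(x):=-\varrho x^2/2$ on $[-R,R]$, and $g(x):=\infty$ elsewhere. Consider $x=\pm R$.

If $\kappa\le0$, then $T(x)=-x$. If $\kappa>0$, then $T(x)=(1-\lambda L)x/(1-\lambda\varrho)$, and
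$$Q_x(-x)-\varphi_\lambda(x)=\frac\alpha2\Big(\frac{\kappa R}{1-\lambda\varrho}\Big)^2\le\frac\alpha2(\lambda\varepsilon_1)^2.$$
In both cases $-x$ is admissible in Step 1, and the iteration is non-null. The method can thus alternate between $R$ and $-R$ forever, although $\varphi$ is strongly convex and semialgebraic.

## 5 Conclusions and Further Research

Finite length of IPGM follows from the integrability of a single weight, and the rate is controlled by integrals of its square. This contains the main theorem of [10] and covers objectives whose critical values accumulate. For smooth objectives, degeneracy index one guarantees convergence, while index two does not.

Several questions remain open. The IKL property is necessary for the length estimate of Proposition 3.4, but we do not claim that it is necessary for the convergence of individual sequences. Theorem 3.3(ii) gives no rate when $J(t)=\infty$ for some $t>0$, and we have not treated equality in the second condition of (3.1). It would also be useful to determine how many derivatives Lemma 3.7 needs for a given singularity.
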